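\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1 \rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spt}{spt}
\numberwithin{equation}{section}

\begin{document}

\title{Entropic Optimal Transport:\\ Uniform Large Deviations and the Worst-Case Rate}
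\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast entropic optimal transport with quadratic cost on~$\R^d$ converges when the marginals have no regularity. In the worst case, the transport cost of the entropic optimizer exceeds the optimal cost by $(\frac{d-1}{4}+o(1))\,\eps\log(1/\eps)$, and a generic pair of marginals attains this rate along a sequence. The linear rate familiar from smooth examples is universal on the line, fails in every higher dimension, and is restored by a single marginal of finite entropy. We also prove a nonasymptotic large deviations bound that is uniform over all marginals in a ball and whose prefactor has the optimal exponent. The proofs are geometric and rest on an entropy inequality for random points near the subdifferential of an arbitrary convex function.
\end{abstract}

\section{Introduction}\label{se:intro}

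Entropic regularization turns optimal transport into a problem that can be solved by matrix scaling, at the price of a bias. The marginals in applications are often point clouds, measures on low-dimensional sets, or mixtures of those, so the size of the bias matters well outside the smooth setting. This paper determines it for the quadratic cost and arbitrary marginals. We first describe the results; earlier work is reviewed in Section~\ref{se:literature}.

Let $\mu,\nu$ be probability measures on $\R^d$ with finite second moments, $\Pi(\mu,\nu)$ their couplings, and $c(x,y)=|x-y|^2/2$. For $\eps>0$, let $\pi_\eps$ be the minimizer of
\begin{equation}\label{eq:EOT}
  \inf_{\pi\in\Pi(\mu,\nu)} \int c\,d\pi+\eps H(\pi|\mu\otimes\nu),
\end{equation}
where $H$ is relative entropy, and let $\pi_*$ be an optimal transport. We study the \emph{excess cost}
$$
  \Delta_\eps=\Delta_\eps(\mu,\nu):=\int c\,d\pi_\eps-\int c\,d\pi_*.
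$$
It equals $d\eps/2+o(\eps)$ for Gaussian marginals, has order $\eps^2$ in regular semi-discrete problems, and is exponentially small for fixed finitely supported marginals. One may guess that the Gaussian rate is the slowest possible.

The large deviations principle of Bernton, Ghosal and Nutz~\cite{BGN} lends support to that guess. For a convex function $u$ with conjugate $u^*$, consider the \emph{gap function}
$$
  I_u(x,y):=u(x)+u^*(y)-\br{x,y}\ge0 .
$$
If the Kantorovich potential $u$ is unique, their theorem says that the mass of $\pi_\eps$ near $(x,y)$ decays like $e^{-I_u(x,y)/\eps}$. As $\Delta_\eps=\int I_u\,d\pi_\eps$, the excess cost resembles the mean of an exponential variable of scale~$\eps$. However, the principle concerns fixed sets and fixed marginals, and it does not see polynomial prefactors. Quantitative bounds and the role of the dimension are left in~\cite{BGN} for future work.

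For general marginals, the best estimate known to us is $\Delta_\eps\le\frac d2\eps\log(1/\eps)+O(\eps)$; see \cite{CPT,EN}. This is really an estimate for the value~\eqref{eq:EOT}, whose logarithm in the smooth case comes entirely from the entropy term. It does not tell whether the transport cost itself can carry a logarithm. Our first theorem shows that it can, exactly when $d\ge2$, and identifies the constant. We write $\cP(B)$ for the probability measures on the closed unit ball~$B$, with the weak topology.

\begin{theorem}\label{th:rate}
Let $d\ge1$.
\begin{itemize}
\item[(a)] As $\eps\to0$,
$$
  \sup_{\mu,\nu}\Delta_\eps(\mu,\nu)=\Big(\frac{d-1}{4}+o(1)\Big)\,\eps\log\frac1\eps ,
$$
where the supremum is taken over all marginals with second moments at most one. The same holds for the supremum over $\mu,\nu\in\cP(B)$.
\item[(b)] For all $(\mu,\nu)$ in a dense $G_\delta$ subset of $\cP(B)\times\cP(B)$,
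$$
  \limsup_{\eps\to0}\frac{\Delta_\eps(\mu,\nu)}{\eps\log(1/\eps)}=\frac{d-1}{4}.
$$
\end{itemize}
\end{theorem}

The same number governs the prefactor in the large deviations bound. The following inequality holds at fixed $\eps$ and at every level $s$, with a constant that does not depend on the marginals.

\begin{theorem}\label{th:LD}
Given $\eta>0$, there is $C=C(d,\eta)$ with the following property. For all $\mu,\nu\in\cP(B)$ and $\eps\in(0,1/2]$ there exists a convex function $u$ such that
\begin{equation}\label{eq:LD}
  \pi_\eps\{I_u\ge s\}\le C\,\eps^{-\frac{d-1}{4}-\eta}\Big(1+\frac s\eps\Big)^{\frac{d+1}{4}}e^{-s/\eps}\quad\mbox{for all}\quad s\ge0 .
\end{equation}
The exponent $\frac{d-1}{4}$ cannot be lowered, even if the power of $1+s/\eps$ is raised.
\end{theorem}

The function $u$ must be allowed to depend on $\eps$, but its cluster points as $\eps\to0$ are Kantorovich potentials; cf.\ Remark~\ref{rk:potential}. Our third theorem gives two conditions under which the Gaussian guess is right. Its proof is short and does not need finite costs, provided that $\pi_\eps$ and $\Delta_\eps$ are understood as in Section~\ref{se:linear}.

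\begin{theorem}\label{th:linear}
Let $\mu,\nu$ be any probability measures on $\R^d$ and $\eps>0$.
\begin{itemize}
\item[(a)] If $d=1$, then $\Delta_\eps\le(1+\log2)\,\eps$.
\item[(b)] For any probability measure $\lambda$ on $\R^d$ with a log-concave density,
$$
  \Delta_\eps\le\big(\sqrt d+\sqrt{H(\mu|\lambda)}\,\big)^2\eps .
$$
\end{itemize}
\end{theorem}

Part~(b) asks nothing of $\nu$. It gives a linear rate whenever $\mu$ has a finite first moment and finite differential entropy. It gives $\Delta_\eps\le d\eps$ when $\mu$ is Gaussian or uniform on a convex body, as in the construction of multivariate ranks.

The constant $\frac{d-1}{4}$ comes from a competition between two nearly optimal couplings. Suppose that each marginal has half of its mass on curved hypersurfaces and half on atoms. One coupling matches hypersurfaces point by point, and atoms with atoms. Resolving it at the scale $\sqrt\eps$ requires entropy $\frac12\cdot\frac{d-1}{2}\log(1/\eps)$. The other coupling sends each hypersurface to an atom and has bounded entropy. The regularized problem prefers the second until its excess cost reaches $\frac{d-1}{4}\eps\log(1/\eps)$.

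Most of the work lies in showing that no other arrangement is worse, whatever scales it involves. We blur an optimal transport in four ways, each adapted to the local shape of its potential. This gives four upper bounds for $\Delta_\eps$. When they are added, the unknown shapes cancel by polarity and a sum of four conditional entropies remains. Monotonicity alone would then give the constant $d/4$. The last $1/4$ comes from an alternative: either the sections of the gap function are balanced, which confines two of the variables to thin slabs, or the subdifferential has a corner at many scales, and corners have codimension one.

Section~\ref{se:linear} introduces the notation and proves Theorem~\ref{th:linear}. Section~\ref{se:geometry} contains the entropy inequality. In Section~\ref{se:upper} we deduce~\eqref{eq:LD} and the upper bound in Theorem~\ref{th:rate}. Section~\ref{se:lower} constructs the extremal marginals and completes the proofs.

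\subsection{Related Literature}\label{se:literature}

The geometric study of $\pi_\eps$ through cyclical invariance originates in~\cite{BGN} and is continued in~\cite{GNB}. Its dual counterpart, the convergence of potentials, is treated in~\cite{NW}. Gwozdz~\cite{Gwozdz} recently showed that the large deviations upper bound can fail on noncompact closed sets. These results on the limit $\eps\to0$ allow general continuous costs and are asymptotic. Ours are restricted to the quadratic cost and are uniform in the marginals.

Most quantitative work concerns the value~\eqref{eq:EOT}. A bound of order $\eps\log(1/\eps)$ appears in~\cite{Genevay}. The constant $d/2$ is obtained by Carlier, Pegon and Tamanini~\cite{CPT} and by Eckstein and Nutz~\cite{EN}, who need only moments of order $2+\delta$ for the upper bound. Finer expansions under regularity assumptions can be found in~\cite{CGN,CT,NPPT,Pal}. The value determines the size of $\Delta_\eps/\eps$ only on logarithmic average; cf.\ Remark~\ref{rk:average}.

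The closest earlier work on the excess cost is by Malamut and Sylvestre~\cite{MS}. They prove that $\Delta_\eps$ has order $\eps$ when \emph{both} marginals have finite entropy and moments of order $2+\delta$, and that $\Delta_\eps\sim d\eps/2$ under further conditions. Theorem~\ref{th:linear} removes all assumptions on one marginal from their upper bound, and Theorem~\ref{th:rate} shows that they cannot be removed on both. The semi-discrete rate is due to~\cite{ANS}. Exponential convergence for discrete problems is shown in~\cite{CSM,Weed}, with constants that depend on the marginals. For marginals with $N$ atoms, the uniform bound $O(\eps\log N)$ underlies the complexity analysis of Sinkhorn's algorithm in~\cite{AWR}. Remark~\ref{rk:discrete} shows that this logarithm is needed already in the plane.

Several of our tools are borrowed. Minty's parametrization~\cite{Minty} was applied to entropic transport in~\cite{CPT,EN,MS}, and our resampling lemma is a version of the block and quantization arguments in~\cite{EN,Genevay}. The sets $E_x$ in Section~\ref{se:upper} are analogues of Macbeath regions~\cite{BL}; polarity between such regions and caps is used for polytope approximation in~\cite{AAFM}. Lemma~\ref{le:count} is a quantitative relative of the rectifiability of singular sets of monotone maps~\cite{AA}. Summing entropy over scales follows~\cite{HS}, and the use of a monotone family to discard boundedly many scales follows~\cite{CN}. The scaling inequality for log-concave densities behind Theorem~\ref{th:linear}\,(b) is classical; see for instance~\cite{BM,KV}.

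\section{Gap Functions and the Linear Rate}\label{se:linear}

We write $B_r$ for the closed ball of radius $r$ around the origin and $|A|$ for the Lebesgue measure of a set $A$. Convex functions are proper and lower semicontinuous. Throughout,
$$
  \kappa:=\frac{d-1}{4},\qquad \ell:=\log\frac1\eps .
$$
Any finite gap function $I=I_u$ is convex in each variable and satisfies
\begin{equation}\label{eq:cross}
  \br{x-x',y-y'}=I(x,y')+I(x',y)-I(x,y)-I(x',y').
\end{equation}
For a probability measure $\pi$ on $\R^d\times\R^d$, set
$$
  \Delta(\pi):=\inf_{u\text{ convex}}\int I_u\,d\pi .
$$
If the marginals of $\pi$ have finite second moments, Kantorovich duality \cite[Theorem~5.10]{Villani} shows that $\Delta(\pi)=\int c\,d\pi-\int c\,d\pi_*$, where $\pi_*$ is optimal for those marginals. The infimum is then attained at a \emph{Kantorovich potential}, meaning a convex $u$ with $I_u=0$ on $\spt\pi_*$.

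For arbitrary $\mu,\nu$ there is a unique coupling of the form
\begin{equation}\label{eq:factor}
  \pi_\eps(dx,dy)=e^{(\br{x,y}-\phi(x)-\psi(y))/\eps}\,\mu(dx)\nu(dy)
\end{equation}
with real measurable $\phi,\psi$. This is the cyclically invariant coupling of~\cite{BGN,GNB}, and it solves~\eqref{eq:EOT} whenever that problem is finite. In general we define $\Delta_\eps:=\Delta(\pi_\eps)$.

Let $m:=e^{-\psi/\eps}\nu$. By the first marginal constraint, we may assume after a change on a $\mu$-nullset that
$$
  \phi(x)=\eps\log\int e^{\br{x,y}/\eps}\,m(dy)\quad\mbox{for all}\quad x\in\R^d .
$$
Then $\phi$ is convex and $\pi_\eps(dx,dy)=\mu(dx)k_x(dy)$, where $k_x(dy):=e^{(\br{x,y}-\phi(x))/\eps}m(dy)$ is a probability measure whenever $\phi(x)<\infty$. If $\mu,\nu\in\cP(B)$, the same formula and its analogue for $\psi$ show that both functions can be taken bounded on~$B$.

We shall use the Gibbs variational formula: for a probability measure $Q$ and bounded $g$,
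\begin{equation}\label{eq:gibbs}
  \log\int e^g\,dQ=\sup_\gamma\Big\{\int g\,d\gamma-H(\gamma|Q)\Big\},
\end{equation}
where $\gamma$ ranges over probability measures with $H(\gamma|Q)<\infty$. By monotone convergence, it extends to nonnegative~$g$.

\begin{proof}[Proof of Theorem~\ref{th:linear}]
(a) Let $\phi(x)<\infty$ and $y\in\R$. For $x'\ge x$,
$$
  e^{(\phi(x')-\phi(x))/\eps}=\int e^{(x'-x)y'/\eps}\,k_x(dy')\ge e^{(x'-x)y/\eps}\,k_x([y,\infty)),
$$
and for $x'\le x$ the same holds with $k_x((-\infty,y])$. As $I_\phi(x,y)=\sup_{x'}[(x'-x)y-\phi(x')+\phi(x)]$, we obtain
$$
  e^{-I_\phi(x,y)/\eps}\ge\min\{k_x([y,\infty)),\,k_x((-\infty,y])\}.
$$
If $y$ is drawn from $k_x$, each term in the minimum is at most $\alpha$ with probability at most $\alpha$. Thus $\pi_\eps\{I_\phi\ge s\}\le\min\{1,2e^{-s/\eps}\}$, and we integrate over $s\ge0$.

(b) Assume $H(\mu|\lambda)<\infty$ and write $\lambda=e^{-V}dx$ with $V$ convex. Set $u:=\phi+\eps V$ and $\alpha:=\lambda\{\phi<\infty\}\in(0,1]$. We keep the kernel $k$ and change the first marginal:
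$$
  Q(dx,dy):=\alpha^{-1}\1_{\{\phi<\infty\}}\lambda(dx)k_x(dy)=\alpha^{-1}e^{(\br{x,y}-u(x))/\eps}\,dx\,m(dy).
$$
Then $H(\pi_\eps|Q)\le H(\mu|\lambda)$. For $Q$-a.e.\ $y$, the function $e^{(\br{\cdot,y}-u)/\eps}$ has a finite positive integral. Hence $g:=I_u(\cdot,y)/\eps$ is convex and coercive, and it vanishes at some point $x_0$. The conditional density of $x$ given $y$ under $Q$ is proportional to $e^{-g}$. For $\theta\in(0,1)$, convexity gives $g(x_0+(1-\theta)(x-x_0))\le(1-\theta)g(x)$, so that
$$
  \int e^{-(1-\theta)g}\,dx\le(1-\theta)^{-d}\int e^{-g}\,dx .
$$
It follows that $\int e^{\theta I_u/\eps}\,dQ\le(1-\theta)^{-d}$, and~\eqref{eq:gibbs} yields
$$
  \frac{\Delta_\eps}{\eps}\le\frac{H(\mu|\lambda)-d\log(1-\theta)}{\theta}\le\frac{H(\mu|\lambda)}{\theta}+\frac{d}{1-\theta}.
$$
The infimum over $\theta$ is the stated bound.
\end{proof}

When working on the ball, it is convenient to fix the behavior of potentials at infinity. Let
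$$
  \cU:=\big\{u:\R^d\to\R\mbox{ convex}:\ \big|u(x)-|x|^2/2\big|\le2|x|\mbox{ for all }x\big\}.
$$
This set is convex, and compact for locally uniform convergence. For $u\in\cU$ we have $(|y|-2)_+^2\le2u^*(y)\le(|y|+2)^2$. The following facts therefore hold uniformly over $u\in\cU$, and also with the variables exchanged:
\begin{itemize}
\item $I_u$ is bounded and Lipschitz on bounded sets;
\item $\{(x,y):|x|\le R,\ I_u(x,y)\le R\}$ is bounded for every $R$;
\item for each $x$ there is $y$ with $I_u(x,y)=0$.
\end{itemize}
In particular, for $|x|\le R$ and $t\in(0,1]$, the convex set $\{I_u(x,\cdot)\le t\}$ lies in $B_C$ and contains a ball of radius $t/C$, where $C=C(R)$.

\begin{lemma}\label{le:truncate}
Let $u_0$ be convex, with $I_{u_0}$ finite at some point of $B\times B$. There exists $u\in\cU$ such that $I_u\le I_{u_0}$ on $B\times B$. In particular, any $\mu,\nu\in\cP(B)$ have a Kantorovich potential in $\cU$.
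\end{lemma}

\begin{proof}
The function $f(x):=\sup_{y\in B}[\br{x,y}-u_0^*(y)]$ is finite, convex and $1$-Lipschitz. It satisfies $f\le u_0$ everywhere and $f^*\le u_0^*$ on $B$. Take $u(x):=f(x)-f(0)+\frac12(|x|-1)_+^2$. Then $u\in\cU$, we have $u=f-f(0)$ on $B$, and $u^*\le f^*+f(0)$.
\end{proof}

\section{Geometry of the Near-Contact Set}\label{se:geometry}

We write $h$ for differential entropy, $\Ent$ for the Shannon entropy of a discrete variable and $\MI$ for mutual information, with the usual notation for conditioning. Apart from the chain rule and the data processing inequality, we use that $h(W|V)\le\E\log|A(V)|$ if $W\in A(V)$ a.s., and that $h(W|V)\le h(W|V,T)+\Ent(T)$ for discrete~$T$.

The main estimate of the paper concerns random paths of length three in the set $\{I_u\le t\}$, viewed as a bipartite graph.

\begin{proposition}\label{pr:entropy}
Given $R\ge1$ and $\eta\in(0,1)$, there is $C=C(d,R,\eta)$ with the following property. Let $u\in\cU$ and $t>0$. Let $(X,Y,\xi,\zeta)$ be a random vector in $(B_R)^4$ with a bounded density, such that $I_u(X,Y)$, $I_u(X,\xi)$ and $I_u(\zeta,Y)$ are all at most $t$. Then
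$$
  h(X|Y)+h(Y|X)+h(\xi|Y)+h(\zeta|X)\le(d+1-\eta)\log t+C .
$$
\end{proposition}

The proof occupies the rest of the section. Fix an integer $m\ge2$ with $\log2\le\eta\log m$ and set
$$
  \beta:=\frac1{2m},\qquad M:=m^k,\qquad r_j:=M^{-j}\quad(j\in\Z).
$$
The integer $k=k(d,\eta)\ge1$ will be chosen at the end. Constants $C$ may depend on $d,R,m,M$, whereas constants $C_\beta$ depend only on $d$ and $\beta$.

Each of the four entropies is at most $\log|B_R|$, so the claim is trivial for $t>M^{-2}$. Otherwise we may increase $t$ by a factor of at most $M$ and assume
$$
  t=r_n\quad\mbox{for some}\quad n\ge2 .
$$
Write $I=I_u$ and $G:=\{I\le t\}\cap(B_R\times B_R)$. For $(x,y)\in G$, we measure the imbalance of the two sections through $(x,y)$ by
$$
  \omega(x,y):=\max\big\{|\br{p,q}|:\ I(x+p,y)\le t,\ I(x,y+q)\le t\big\}.
$$
By~\eqref{eq:cross}, these products $\br{p,q}$ are at most $2t$, but they can be very negative. A small value of $\omega$ restricts $\xi$ and $\zeta$.

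\begin{lemma}\label{le:slab}
We have $h(\xi|Y)+h(\zeta|X)\le\E\log\omega(X,Y)+2\log n+C$.
\end{lemma}

\begin{proof}
Let $A_y:=\{I(\cdot,y)\le t\}$ and $A'_x:=\{I(x,\cdot)\le t\}$. For $(x,y)\in G$, both sets contain balls of radius $t/C$, hence
$$
  t^2/C\le\omega(x,y)\le\diam A_y\,\diam A'_x\le C .
$$
Let $\bar\omega$ be $\omega(X,Y)$ rounded up to a power of two. It takes at most $Cn$ values. As $\xi\in A'_X$,
$$
  |\br{x_1-x_2,\xi-Y}|\le2\bar\omega\quad\mbox{for all}\quad x_1,x_2\in A_Y .
$$
Given $(Y,\bar\omega)$, this confines $\xi$ to the intersection of $B_R$ with a slab of width $4\bar\omega/\diam A_Y$. Thus
$$
  h(\xi|Y)\le\E\log\frac{\omega(X,Y)}{\diam A_Y}+\log n+C .
$$
We add the symmetric bound for $h(\zeta|X)$ and use $\omega\le\diam A_Y\diam A'_X$.
\end{proof}

Next, we show that a large value of $\omega$ restricts $X$ and $Y$. The link is the following notion.

\begin{definition}\label{de:corner}
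Let $1\le j\le n-1$. A point $(x,y)\in G$ is a \emph{$j$-corner} if there are $p,q\in B$ with
$$
  \br{p,q}\le-\beta,\qquad I(x+r_{j-2}\,p,\,y)\le2t,\qquad I(x,\,y+r_{n-j-2}\,q)\le2t .
$$
We denote by $N(x,y)$ the number of indices $j$ for which $(x,y)$ is a $j$-corner.
\end{definition}

The $j$-corners form a closed set. A \emph{$j$-cube} is a half-open cube of the grid $r_j\Z^d$. A \emph{$j$-cell} is the product of a $j$-cube and an $(n-j)$-cube. Its \emph{parent} is the product of a $(j-1)$-cube and an $(n-j-1)$-cube that contains it.

\begin{lemma}\label{le:count}
Among the $j$-cells with a given parent, at most $C_\beta M^d$ meet $G$, and at most $C_\beta M^{d-1}$ contain a $j$-corner.
\end{lemma}

\begin{proof}
Divide $x$ by $r_j$ and $y$ by $r_{n-j}$, so that cells have side $1$ and the parent has side~$M$. For two points $(x,y),(x',y')$ of $\{I\le2t\}$, write $\bar x=x-x'$, $\bar y=y-y'$ and $\bar z=\bar x+\bar y$. As $r_jr_{n-j}=t$, the identity~\eqref{eq:cross} gives
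\begin{equation}\label{eq:minty}
  \br{\bar x,\bar y}\ge-4\quad\mbox{and hence}\quad|\bar x|^2+|\bar y|^2\le|\bar z|^2+8 .
\end{equation}
On the parent, $x+y$ ranges over a cube of side $2M$. Covering that cube by unit cubes proves the first claim.

Cover $\{(p,q)\in B\times B:\br{p,q}\le-\beta\}$ by $C_\beta$ of its subsets, each of diameter at most $\beta/4$. It suffices to count corners with a witness $(p,q)$ in one such subset; let $(p_0,q_0)$ be a point of it. Consider two such corners $(x,y),(x',y')$ in the parent, with witnesses $(p,q),(p',q')$. Applying~\eqref{eq:minty} to $(x,y+M^2q)$ and $(x',y')$ yields
$$
  M^2\br{\bar x,q}\ge-4-|\bar x||\bar y|\ge-(d+1)M^2 .
$$
In the same way $\br{\bar x,q'}\le d+1$, and analogous bounds hold for $\bar y$. Therefore
\begin{equation}\label{eq:tangent}
  |\br{\bar x,q_0}|\le d+1+\tfrac\beta4|\bar x|,\qquad|\br{\bar y,p_0}|\le d+1+\tfrac\beta4|\bar y| .
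\end{equation}

Suppose that $\bar z=\lambda p_0+w$ with $|w|\le1$. By~\eqref{eq:minty} and~\eqref{eq:tangent},
$$
  |\bar y|^2\le\br{\bar y,\bar z}+4\le\big(\tfrac\beta4|\lambda|+1\big)|\bar y|+(d+1)|\lambda|+4,
$$
so that $|\bar y|\le\frac\beta4|\lambda|+1+\sqrt{(d+1)|\lambda|+4}$. Moreover, $|\bar x|\le|\lambda|+4$. Taking the product of $\lambda p_0=\bar x+\bar y-w$ with $q_0$, we find
$$
  \beta|\lambda|\le|\br{\bar x,q_0}|+|\bar y|+1\le\tfrac\beta2|\lambda|+d+4+\sqrt{(d+1)|\lambda|+4}.
$$
Thus $|\lambda|\le C_\beta$, and then $|\bar x|+|\bar y|\le C_\beta$.

The orthogonal projections of the points $x+y$ onto $p_0^\perp$ can be covered by $C_\beta M^{d-1}$ sets of diameter one. We have just seen that the corners belonging to one of these sets meet at most $C_\beta$ cells.
\end{proof}

\begin{lemma}\label{le:manyCorners}
For all $(x,y)\in G$,
$$
  \log\frac{\omega(x,y)}{t}\le\big(N(x,y)+\eta n\big)\log M+C .
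$$
\end{lemma}

\begin{proof}
\emph{Step 1: Polarity.} The set $K:=\{p:I(x+p,y)\le2t\}$ is compact and convex, with $B_{t/C}\subset K\subset B_C$. We claim that
\begin{align}
  I(x,y+q)\le t\quad&\Longrightarrow\quad\textstyle\sup_{p\in K}\br{p,q}\le3t,\label{eq:polar1}\\
  \textstyle\sup_{p\in K}\br{p,q}\le t\quad&\Longrightarrow\quad I(x,y+q)\le2t.\label{eq:polar2}
\end{align}
The first implication follows from~\eqref{eq:cross}. For the second, choose $p$ with $I(x+p,y+q)=0$. Then~\eqref{eq:cross} gives $I(x,y+q)\le t+\br{p,q}-I(x+p,y)$, which suffices if $p\in K$. Otherwise there is $\theta\in(0,1)$ with $I(x+\theta p,y)=2t$. Convexity then yields $I(x+p,y)\ge t/\theta\ge\br{p,q}$, which again suffices.

Let $\|\cdot\|_K$ be the gauge of $K$ and define the asymmetry of $K$ up to scale $s$ by
$$
  L(s):=1+\max\{\|-p\|_K:\ p\in K\cap B_s\}.
$$
Then $L$ is nondecreasing, $L(\lambda s)\le\lambda L(s)$ for $\lambda\ge1$, and $L(r_n)\le C$. By~\eqref{eq:polar1}, $\omega(x,y)\le3tL(\infty)\le CtL(r_0)$. Hence
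\begin{equation}\label{eq:telescope}
  \log\frac{\omega(x,y)}{t}\le C+\sum_{j=1}^{n-1}\log\frac{L(r_{j-1})}{L(r_j)},
\end{equation}
and each summand is at most $\log M$.

\emph{Step 2: Most scales are steady.} The sets $K_j:=B\cap r_j^{-1}K$ increase with $j$. Call $j$ \emph{steady} if $K_{j+2}\subset K_{j-2}+B_\beta$. For any other $j$, choose $p_j\in K_{j+2}$ at distance more than $\beta$ from $K_{j-2}$. If $i\le j-4$ is another such index, then $p_i\in K_{j-2}$ and $|p_i-p_j|>\beta$. As these points lie in $B$, at most $C_\beta$ indices are not steady.

It remains to show that the $j$-th summand in~\eqref{eq:telescope} is at most $\eta\log M$ if $j$ is steady and $(x,y)$ is not a $j$-corner. Fix such an index.

\emph{Step 3: Without a corner, $K$ is almost symmetric.} We claim that
\begin{equation}\label{eq:symmetric}
  \dist(-p,K_{j+2})\le\beta\quad\mbox{for all}\quad p\in K_{j-2}.
\end{equation}
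Suppose that this fails for $p$, and let $\hat p$ be the projection of $-p$ onto $r_{j+2}^{-1}K$. Since $0\in K$, we have $|\hat p|\le1$. Thus $\hat p\in K_{j+2}$ and $|p+\hat p|>\beta$. The unit vector $q:=-(p+\hat p)/|p+\hat p|$ is an outer normal at $\hat p$, so that
$$
  0\le r_{j+2}^{-1}\sup_{p'\in K}\br{p',q}=\br{\hat p,q}\le1 .
$$
It follows that $\br{p,q}=-|p+\hat p|-\br{\hat p,q}\le-\beta$. As $r_{j+2}r_{n-j-2}=t$, it also follows from~\eqref{eq:polar2} that $I(x,y+r_{n-j-2}\,q)\le2t$. Together with $r_{j-2}\,p\in K$, this makes $(x,y)$ a $j$-corner, a contradiction.

Now let $s\in[r_j,r_{j-1}]$ and $p\in K\cap B_s$, so that $p/s\in K_{j+2}$. Using steadiness, then~\eqref{eq:symmetric}, then steadiness again, we find $p'\in sK_{j-2}\subset K$ with $|p+p'|\le3\beta s$. The midpoint $v:=(p+p')/2$ lies in $K\cap B_{s/m}$, and $-p=p'-2v$ gives $\|-p\|_K\le1+2\|-v\|_K$. That is, $L(s)\le2L(s/m)$. Applying this $k$ times,
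$$
  L(r_{j-1})\le2^kL(r_j)\le M^\eta L(r_j).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:entropy}]
Let $X_j$ and $Y_j$ be the $j$-cubes containing $X$ and $Y$. We have $h(X|Y)\le d\log t+\Ent(X_n|Y)$, and $\Ent(X_0)+\Ent(X_n|X_{n-1})\le C$. By the chain rule and the symmetric estimates for $Y$,
\begin{align*}
  &h(X|Y)+h(Y|X)\\
  &\quad\le2d\log t+C+\sum_{j=1}^{n-1}\big[\Ent(X_j|X_{j-1},Y)+\Ent(Y_{n-j}|Y_{n-j-1},X)\big]\\
  &\quad\le2d\log t+C+\sum_{j=1}^{n-1}\Ent(X_j,Y_{n-j}|X_{j-1},Y_{n-j-1}).
\end{align*}
The $j$-th term is the entropy of the $j$-cell of $(X,Y)$ given its parent. Revealing whether $(X,Y)$ is a $j$-corner costs at most $\log2$. By Lemma~\ref{le:count}, this term is therefore at most
$$
  C_\beta+\big(d-\mathbb{P}\{(X,Y)\mbox{ is a $j$-corner}\}\big)\log M .
$$
We now choose $k$ so large that this constant satisfies $C_\beta\le\eta\log M$. Summing over $j$ and using $n\log M=-\log t$ and Lemma~\ref{le:manyCorners},
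\begin{align*}
  h(X|Y)+h(Y|X)&\le(d-\eta)\log t-\E[N(X,Y)]\log M+C\\
  &\le(d+1-2\eta)\log t-\E\log\omega(X,Y)+C .
\end{align*}
When we add Lemma~\ref{le:slab}, the terms with $\omega$ cancel. As $2\log n\le-\eta\log t+C$, we obtain the claim with $3\eta$ in place of $\eta$, and $\eta$ was arbitrary.
\end{proof}

\section{Upper Bounds}\label{se:upper}

In this section $\eps\in(0,1/2]$ and $\eta\in(0,1)$, and constants $C$ depend only on $d$ and $\eta$ unless stated otherwise. We normalize the value~\eqref{eq:EOT} as
$$
  F_\eps(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\Big\{\frac{\Delta(\pi)}{\eps}+H(\pi|\mu\otimes\nu)\Big\}=\frac{\Delta_\eps}{\eps}+H(\pi_\eps|\mu\otimes\nu).
$$
To bound $\Delta_\eps$, we construct couplings with excess cost $O(\eps)$ whose entropy is not much larger than that of $\pi_\eps$. Note that $H(\gamma|\mu\otimes\nu)=\MI(X;Y)$ if $(X,Y)\sim\gamma\in\Pi(\mu,\nu)$.

\subsection{Resampling}

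A \emph{signal} for an optimal transport $\pi_*$ is a random variable $W$ drawn from a Markov kernel applied to $Z=(X,Y_*)\sim\pi_*$. We call it \emph{admissible} if two copies $(X,Y_*)$, $(X',Y'_*)$ of $Z$ that are conditionally i.i.d.\ given $W$ satisfy
$$
  \br{X-X',Y_*-Y'_*}\le8(d+1)\eps\quad\mbox{a.s.}
$$
An example is the \emph{cube signal} $W=\lfloor(X+Y_*)/\sqrt\eps\rfloor\in\Z^d$, because $4\br{p,q}\le|p+q|^2$.

\begin{lemma}\label{le:resample}
Let $\mu,\nu$ have finite second moments and let $W$ be an admissible signal. Let $(X,Y)\sim\gamma\in\Pi(\mu,\nu)$, where $Y$ is conditionally independent of $(Z,W)$ given $X$. Then
$$
  F_\eps(\mu,\nu)\le C+\MI(Z;W)\le C+H(\gamma|\mu\otimes\nu)+\MI(Z;W|Y).
$$
The analogue holds with the roles of the marginals exchanged.
\end{lemma}

\begin{proof}
The law of $(X',Y_*)$ is a coupling. By exchangeability, its excess cost is
$$
  \E\br{X-X',Y_*}=\tfrac12\E\br{X-X',Y_*-Y'_*}\le4(d+1)\eps .
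$$
Its entropy is $\MI(X';Y_*)\le\MI(W;Z)$, which proves the first inequality. The second follows from $\MI(Z;W)\le\MI(Y;W)+\MI(Z;W|Y)$ and $\MI(Y;W)\le\MI(Y;X)$.
\end{proof}

The cube signal ignores the shape of the potential. To do better, fix $u\in\cU$ and write $I=I_u$ and $J:=\eps+I$. For $x\in B$, let $\bar y_x$ be the centroid of $S_x:=\{I(x,\cdot)\le\eps\}$ and define
$$
  E_x:=\big\{v:\ |\br{v,y-y'}|\le\eps/4\mbox{ for all }y,y'\in S_x\big\},\qquad\hat S_x:=\tfrac12(\bar y_x+S_x).
$$
These convex bodies depend continuously on $x$, lie in $B_C$ and have volume at least $\eps^d/C$. For $y\in B$, we define $E'_y$ and $\hat S'_y$ in the same way from $\{I(\cdot,y)\le\eps\}$.

\begin{lemma}\label{le:regions}
Let $x,x'\in B$.
\begin{itemize}
\item[(a)] $|E_x|\,|\hat S_x|\ge\eps^d/C$.
\item[(b)] $\frac12J(x,y)\le J(x+v,y)\le\frac32J(x,y)$ for all $v\in E_x$ and $y\in\R^d$.
\item[(c)] Let $I(x,y)=I(x',y')=0$. If $x+E_x$ meets $x'+E_{x'}$, or if $\hat S_x$ meets $\hat S_{x'}$, then $\br{x-x',y-y'}\le8(d+1)\eps$.
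\end{itemize}
The symmetric statements hold for $E'_y$ and $\hat S'_y$.
\end{lemma}

\begin{proof}
We use Minkowski's inclusion $-(S_x-\bar y_x)\subset d\,(S_x-\bar y_x)$ for the centroid.

(a) The set $E_x$ is $\eps/4$ times the polar of the symmetric body $S_x-S_x$. By John's ellipsoid theorem, $|E_x|\,|S_x-S_x|\ge\eps^d/C$. Moreover, $S_x-S_x\subset(d+1)(S_x-\bar y_x)$.

(b) Choose $y_0$ with $I(x,y_0)=0$. For any $y$, convexity shows that $y_0+\eps J(x,y)^{-1}(y-y_0)\in S_x$. Hence $|\br{v,y-y_0}|\le J(x,y)/4$. By~\eqref{eq:cross},
$$
  I(x+v,y)-I(x,y)=I(x+v,y_0)-\br{v,y-y_0}.
$$
Choosing $y$ with $I(x+v,y)=0$ shows that $I(x+v,y_0)\le\eps/4$. For general $y$, the right-hand side is then at most $J(x,y)/2$ in absolute value.

(c) By~\eqref{eq:cross} and symmetry, it suffices to show $I(x',y)\le4(d+1)\eps$. In the first case, (b) gives $J(x',y)\le3J(x,y)=3\eps$. In the second, let $\xi\in\hat S_x\cap\hat S_{x'}$. Minkowski's inclusion allows us to write $\xi=\theta y+(1-\theta)y_1$ with $\theta=\frac1{2(d+1)}$ and $y_1\in S_x$. The function $g:=I(x',\cdot)-I(x,\cdot)$ is affine, with $g(\xi)\le\eps$ and $g(y_1)\ge-\eps$. Thus $I(x',y)=g(y)\le2\eps/\theta$.
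\end{proof}

If $u$ is a Kantorovich potential for $\mu,\nu\in\cP(B)$, part~(c) says that a uniform sample from any one of the four regions is an admissible signal. We bound the information in the four signals jointly.

\begin{lemma}\label{le:four}
Let $u\in\cU$ and let $(X,Y)$ be any random vector in $B\times B$. Given $(X,Y)$, let $\tilde X,\xi,\tilde Y,\zeta$ be independent and uniform on $X+E_X$, $\hat S_X$, $Y+E'_Y$, $\hat S'_Y$, respectively. Then
\begin{multline*}
  \MI(X;\tilde X|Y)+\MI(X;\xi|Y)+\MI(Y;\tilde Y|X)+\MI(Y;\zeta|X)\\
  \le(d-1+2\eta)\ell+(d+1)\,\E\log\Big(1+\frac{I(X,Y)}\eps\Big)+C .
\end{multline*}
\end{lemma}

\begin{proof}
As $\tilde X$ and $\tilde Y$ are conditionally independent given $Y$,
$$
  \MI(X;\tilde X|Y)=h(\tilde X|Y)-\E\log|E_X|\le h(\tilde X|\tilde Y)-\E\log|E_X|.
$$
The other three terms satisfy analogous bounds. By Lemma~\ref{le:regions}\,(a), the sum is at most
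\begin{equation}\label{eq:fourEntropies}
  h(\tilde X|\tilde Y)+h(\xi|\tilde Y)+h(\tilde Y|\tilde X)+h(\zeta|\tilde X)+2d\ell+C .
\end{equation}
Let $\tau$ be $3J(X,Y)$ rounded up to a power of two; it takes at most $C\ell$ values. By Lemma~\ref{le:regions}\,(b), each of $I(\tilde X,\tilde Y)$, $I(\tilde X,\xi)$, $I(\zeta,\tilde Y)$ is at most $\tau$. Conditionally on $\tau$, the vector $(\tilde X,\tilde Y,\xi,\zeta)$ is bounded by a dimensional constant and has a bounded density, so Proposition~\ref{pr:entropy} applies. The sum of the four entropies in~\eqref{eq:fourEntropies} is therefore at most
$$
  (d+1-\eta)\E\log\tau+4\log(C\ell)+C .
$$
We conclude with $\log\tau\le-\ell+\log(1+I(X,Y)/\eps)+\log6$ and $4\log\ell\le\eta\ell+C$.
\end{proof}

\begin{corollary}\label{co:compare}
Let $u\in\cU$ be a Kantorovich potential for $\mu,\nu\in\cP(B)$. For every $\gamma\in\Pi(\mu,\nu)$,
$$
  F_\eps(\mu,\nu)\le H(\gamma|\mu\otimes\nu)+(\kappa+\eta)\ell+\frac{d+1}4\int\log\Big(1+\frac{I_u}\eps\Big)d\gamma+C .
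$$
\end{corollary}

\begin{proof}
Apply Lemma~\ref{le:resample} to the signals $\tilde X$ and $\xi$, and its symmetric version to $\tilde Y$ and $\zeta$. For a signal whose kernel depends only on $X$, we have $\MI(Z;W|Y)=\MI(X;W|Y)$. Average the four inequalities and use Lemma~\ref{le:four}.
\end{proof}

\subsection{Uniform Large Deviations Bound}

Corollary~\ref{co:compare} holds for all marginals and all couplings. We can thus apply it to every change of measure of $\pi_\eps$, and a minimax argument then produces a single potential.

\begin{proof}[Proof of~\eqref{eq:LD}]
Let $b:=(d+1)/4$ and $\Psi(z):=z-b\log(b+z)$. This function is convex and nondecreasing on $[0,\infty)$. For $u\in\cU$ and probability measures $\gamma$ with $H(\gamma|\pi_\eps)<\infty$, set
$$
  \Phi(u,\gamma):=\int\Psi(I_u/\eps)\,d\gamma-H(\gamma|\pi_\eps).
$$

Fix $\gamma$, let $\mu',\nu'$ be its marginals and let $u\in\cU$ be a Kantorovich potential for them. By~\eqref{eq:factor}, every $\gamma'\in\Pi(\mu',\nu')$ satisfies
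$$
  H(\gamma'|\pi_\eps)=\frac1\eps\int I_u\,d\gamma'+H(\gamma'|\mu'\otimes\nu')+\alpha,
$$
where the finite constant
$$
  \alpha:=H(\mu'|\mu)+H(\nu'|\nu)+\frac1\eps\int(\phi-u)\,d\mu'+\frac1\eps\int(\psi-u^*)\,d\nu'
$$
does not depend on $\gamma'$. The left-hand side is nonnegative, so minimizing over $\gamma'$ gives $\alpha\ge-F_\eps(\mu',\nu')$. Taking $\gamma'=\gamma$ and using Corollary~\ref{co:compare},
$$
  \Phi(u,\gamma)\le F_\eps(\mu',\nu')-H(\gamma|\mu'\otimes\nu')-b\int\log(b+I_u/\eps)\,d\gamma\le(\kappa+\eta)\ell+C .
$$

The map $u\mapsto I_u(x,y)$ is convex on $\cU$, and it is continuous uniformly over $(x,y)\in B\times B$. Hence $\Phi$ is convex and continuous in $u$ on the compact convex set $\cU$, and it is concave in $\gamma$. Under these conditions, Fan's minimax theorem~\cite{Fan} states that $\min_u\sup_\gamma\Phi=\sup_\gamma\min_u\Phi$. In view of~\eqref{eq:gibbs}, there exists $u\in\cU$ with
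$$
  \int e^{\Psi(I_u/\eps)}\,d\pi_\eps\le C\eps^{-\kappa-\eta}.
$$
Markov's inequality now yields~\eqref{eq:LD}.
\end{proof}

\begin{remark}\label{rk:potential}
(a) Let $u_\eps\in\cU$ be the function just constructed. If $u_\eps\to u$ and $\pi_\eps\to\pi_*$ along a sequence $\eps\to0$, then~\eqref{eq:LD} implies $\int I_u\,d\pi_*=0$, so $u$ is a Kantorovich potential. The rate function of~\cite{BGN} is bounded above by the gap function of any such potential. By compactness of $\cU$, we recover their large deviations upper bound in the present setting.

(b) One cannot require $u$ in Theorem~\ref{th:LD} to be an exact Kantorovich potential. Let $\mu=\frac12(\delta_0+\delta_1)$ and $\nu=(\frac12-\theta)\delta_0+(\frac12+\theta)\delta_1$. For $0<\theta<1/2$, every Kantorovich potential has $I_u(1,0)=1$. But $\pi_\eps\{(1,0)\}\to\frac12(1+e^{1/(2\eps)})^{-1}$ as $\theta\to0$.
\end{remark}

\subsection{Bound for the Excess Cost}

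For marginals in $\cP(B)$, the upper bound in Theorem~\ref{th:rate} follows by integrating~\eqref{eq:LD}. For unbounded marginals, we use the adapted signals on a ball and the cube signal outside.

\begin{proposition}\label{pr:upper}
If $\mu,\nu$ have second moments at most one, then $\Delta_\eps\le(\kappa+3\eta)\,\eps\ell+C\eps$.
\end{proposition}

\begin{proof}
Let $\theta:=\eta/(8d)$. Dilating both marginals by $\sqrt\theta$ and multiplying $\eps$ by $\theta$ preserves $\Delta_\eps/\eps$ and changes $\ell$ by a constant. We may thus assume that the second moments are at most~$\theta$.

Consider a Markov chain $(X_*,Y,X,Y_*)$ with $(X,Y)\sim\pi_\eps$ and with $(X_*,Y)$ and $Z:=(X,Y_*)$ both distributed as $\pi_*$. Let $A$ be the event that all four points are in $B$; then $\mathbb{P}(A^c)\le4\theta\le1/2$. Apply Lemma~\ref{le:truncate} to a Kantorovich potential. This gives $u\in\cU$ such that $I_u=0$ on $\spt\pi_*\cap(B\times B)$ and $\E[I_u(X,Y)|A]\le2\Delta_\eps$.

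Define a signal $W$ with values in the disjoint union of $\R^d$ and $\Z^d$ as follows. If $Z\in B\times B$, it is a uniform sample $\tilde X$ from $X+E_X$, and otherwise it is the cube signal. By Lemma~\ref{le:regions}\,(c), it is admissible. Let $T=0$ on $A$, let $T=1$ on $\{Z\in B\times B\}\setminus A$, and let $T=2$ otherwise. With $p_i:=\mathbb{P}\{T=i\}$, Lemma~\ref{le:resample} yields
$$
  \frac{\Delta_\eps}\eps\le C+\MI(Z;W|Y)\le C+\sum_{i=0}^2p_i\MI(Z;W|Y,T=i).
$$

On $\{T=1\}$, the signal is uniform on a subset of $B_C$ of volume at least $\eps^d/C$, so the information is at most $d\ell+C$. On $\{T=2\}$, it is a lattice variable with conditional second moment at most $C/(p_2\eps)$, so its entropy is at most $\frac d2\log(C/(p_2\eps))$. As $p_1+p_2\le4\theta$ and $p_2\log(1/p_2)\le1$, these two cases contribute at most $\eta\ell+C$. Hence
$$
  \frac{\Delta_\eps}\eps\le\MI(X;\tilde X|Y,T=0)+\eta\ell+C .
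$$
The same argument applies to the other three signals, with the same event $A$. We average the four inequalities, apply Lemma~\ref{le:four} to the law of $(X,Y)$ given $A$, and use Jensen's inequality:
$$
  \frac{\Delta_\eps}\eps\le(\kappa+2\eta)\ell+\frac{d+1}4\log\Big(1+\frac{2\Delta_\eps}\eps\Big)+C .
$$
As $\Delta_\eps$ is finite, this first gives $\Delta_\eps/\eps\le C\ell$. The logarithmic term is then at most $\eta\ell+C$, and the claim follows.
\end{proof}

\section{Sharpness of the Rate}\label{se:lower}

Let $d\ge2$. We first describe a model pair of marginals and then insert small copies of it into a discrete problem.

Fix small numbers $\rho,\delta>0$. For $w,z\in\R^{d-1}$ with $|w|,|z|\le\rho$, consider the points
$$
  p(w):=\big(\sqrt{1+|w|^2},\,w\big),\qquad q(z):=\big(\sqrt{1+|z|^2},\,-z\big)
$$
on the unit hyperboloid. For $\rho\le1/2$,
\begin{equation}\label{eq:hyperboloid}
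  \br{p(w),q(z)}-1=\frac{|w-z|^2-\big(\sqrt{1+|w|^2}-\sqrt{1+|z|^2}\,\big)^2}2\ge\frac{|w-z|^2}4,
\end{equation}
and the left-hand side vanishes for $w=z$. Define two points and two hypersurfaces by
$$
  a:=e_1+e_2,\quad b:=-e_1+(\tfrac12-\delta)e_2,\quad\Sigma:=\{a-p(w)\},\quad\Sigma'\!:=\{b+q(z)\}.
$$
Let $\hat\mu$ give mass $1/4$ to each of $a,-a,\Sigma,-\Sigma$, and let $\hat\nu$ give mass $1/4$ to each of $b,-b,\Sigma',-\Sigma'$. On the hypersurfaces, the parameters $w,z$ are uniformly distributed. For small $\rho,\delta$, the four pieces of each support are disjoint and lie in~$B_2$.

Define even functions $\hat f,\hat g$ on these supports by
$$
  \hat f(a)=0,\quad\hat g(b)=\tfrac12+\delta,\quad\hat f(x)=\br{x,b}-\tfrac12,\quad\hat g(y)=\br{a,y}+\delta
$$
for $x\in\Sigma$ and $y\in\Sigma'$. Let $\hat D(x,y):=\hat f(x)+\hat g(y)-\br{x,y}$, so that $\hat D(-x,-y)=\hat D(x,y)$. Using $\br{a,b}=-\frac12-\delta$, we find for $x=a-p(w)$ and $y=b+q(z)$ that
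\begin{equation}\label{eq:table}
\begin{aligned}
  \hat D(a,-b)&=0,&\hat D(a,b)&=1+2\delta,\\
  \hat D(x,y)&=\br{p(w),q(z)}-1,\qquad&\hat D(x,-y)&=\hat D(x,y)+2\br{x,y},\\
  \hat D(x,b)&=\delta,&\hat D(x,-b)&=\delta+2\br{x,b},\\
  \hat D(a,y)&=\delta,&\hat D(a,-y)&=\delta+2\br{a,y}.
\end{aligned}
\end{equation}
For $\rho=\delta=0$ we have $x=e_2$ and $y=e_2/2$, and all entries in the right column equal one. We fix $\rho$ and $\delta_0\le1/4$ so small that these entries are at least $1/2$ whenever $\delta\le\delta_0$.

Call points $(x_i,y_i)_{1\le i\le n}$, with all $x_i,y_i$ in the open unit ball, a \emph{strict matching} if there are numbers $f_i,g_j$ such that $f_i+g_j-\br{x_i,y_j}$ is zero for $i=j$ and positive otherwise. A single pair is an example.

\begin{proposition}\label{pr:lower}
Fix a strict matching and a sufficiently small $r>0$. For small $\eps$, define $\delta$ by $r^2\delta=\eps(\kappa\ell-\sqrt\ell)$ and set
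$$
  \mu:=\frac1n\sum_{i=1}^n(x_i+r\,\cdot)_\#\hat\mu,\qquad\nu:=\frac1n\sum_{i=1}^n(y_i+r\,\cdot)_\#\hat\nu .
$$
Then $\mu,\nu\in\cP(B)$ and $\Delta_\eps(\mu,\nu)\ge\eps(\kappa\ell-C\sqrt\ell)$, where $C$ does not depend on $\eps$.
\end{proposition}

\begin{proof}
For small $r$, the $n$ copies are disjoint and lie in $B$. For small $\eps$, we have $0<\delta\le\delta_0$. On the supports, define
$$
  f(x_i+r\hat x):=f_i+r\br{\hat x,y_i}+r^2\hat f(\hat x),\quad g(y_j+r\hat y):=g_j+r\br{x_j,\hat y}+r^2\hat g(\hat y)
$$
and $D(x,y):=f(x)+g(y)-\br{x,y}$. Then $D=r^2\hat D$ on the blocks $i=j$. If $r$ is small enough, independently of $\delta$, then $D\ge r^2/2$ on the blocks $i\ne j$. Thus $D\ge0$. Moreover, $D$ vanishes for the coupling that, within each copy, matches $\pm a$ with $\mp b$ and $\pm\Sigma$ with $\pm\Sigma'$ along $w=z$. As $D$ differs from $c$ by functions of one variable, $\Delta(\pi)=\int D\,d\pi$ for every coupling~$\pi$.

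Let $\cS$ be the union of the $2n$ copies of $\pm(\Sigma\times\Sigma')$ in the blocks $i=j$. On either support, let $\sigma$ equal one on the hypersurfaces and zero on the atoms. Set
$$
  D'(x,y):=D(x,y)-r^2\delta\,(\sigma(x)+\sigma(y)).
$$
Every coupling satisfies $\Delta(\pi)=r^2\delta+\int D'\,d\pi$. By~\eqref{eq:hyperboloid} and~\eqref{eq:table},
\begin{equation}\label{eq:Dprime}
  D'\ge0\ \mbox{ off }\cS,\qquad D'\ge\tfrac14r^2|w-z|^2-2r^2\delta\ \mbox{ on }\cS .
\end{equation}

Consider the coupling with density $4n$ relative to $P:=\mu\otimes\nu$ on the copies of $\pm(\Sigma\times\{b\})$ and $\pm(\{a\}\times\Sigma')$ in the blocks $i=j$. It has entropy $\log(4n)$, and $D'$ vanishes on its support. The optimality of $\pi_\eps$ therefore gives
$$
  \frac1\eps\int D'\,d\pi_\eps+H(\pi_\eps|P)\le\log(4n).
$$
Applying~\eqref{eq:gibbs} to the function $2\sqrt\ell\,\1_\cS-D'/\eps$, we deduce
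$$
  2\sqrt\ell\,\pi_\eps(\cS)\le\log(4n)+\log\Big(1+e^{2\sqrt\ell+2r^2\delta/\eps}\int_\cS e^{-r^2|w-z|^2/(4\eps)}\,dP\Big).
$$
The Gaussian integral is at most $C\eps^{(d-1)/2}$, and the factor in front of it equals $e^{2\kappa\ell}=\eps^{-(d-1)/2}$. Hence $\pi_\eps(\cS)\le C/\sqrt\ell$. Finally, \eqref{eq:Dprime} yields $\Delta_\eps\ge r^2\delta\,(1-2\pi_\eps(\cS))$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
The upper bounds follow from Proposition~\ref{pr:upper}, and nothing else is needed for $d=1$. Let $d\ge2$. Proposition~\ref{pr:lower} with $n=1$ gives the lower bound in~(a).

For~(b), consider the sets
$$
  O_k:=\big\{(\mu,\nu)\in\cP(B)^2:\ \Delta_\eps(\mu,\nu)>(\kappa-1/k)\,\eps\log(1/\eps)\mbox{ for some }\eps<1/k\big\}.
$$
For fixed $\eps$, both $\pi_\eps$ and the optimal cost depend continuously on the marginals; see~\cite{GNB} and \cite[Theorem~5.20]{Villani}. Hence $O_k$ is open.

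Any pair of marginals can be approximated by $\frac1n\sum\delta_{x_i}$ and $\frac1n\sum\delta_{y_i}$, with points in the open ball and distinct $x_i$. Label them so that the identity matching is optimal, and let $f_i,g_j$ be a dual solution. For small $\theta>0$, replace $y_j$ by $y_j+\theta x_j$, and add $\theta|x_i|^2/2$ to $f_i$ and $\theta|x_j|^2/2$ to $g_j$. This adds $\theta|x_i-x_j|^2/2$ to the dual gap and makes the matching strict. The marginals in Proposition~\ref{pr:lower} are within Wasserstein distance $2r$ of these discrete measures, and they belong to $O_k$ once $\eps$ is small. Thus $O_k$ is dense, and Baire's theorem shows that $\bigcap_kO_k$ is the required set.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:LD}]
Suppose that~\eqref{eq:LD} holds with $\eps^{-\alpha}$ in place of $\eps^{-\kappa-\eta}$ and with some power of $1+s/\eps$. Taking $s=0$ shows $\alpha\ge0$. Integrating the minimum of this bound and one over $s$ gives $\Delta_\eps\le\eps(\alpha\ell+O(\log\ell))$, uniformly over $\mu,\nu\in\cP(B)$. Theorem~\ref{th:rate}\,(a) then implies $\alpha\ge\kappa$.
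\end{proof}

\begin{remark}\label{rk:discrete}
The distribution of $w$ and $z$ enters the estimate in Proposition~\ref{pr:lower} only through the Gaussian integral. That bound remains true if both are uniform on the points of $\sqrt\eps\,\Z^{d-1}$ in the ball of radius $\rho$. The marginals then have $N\asymp\eps^{-(d-1)/2}$ atoms and $\Delta_\eps\ge(\frac12-o(1))\,\eps\log N$. Thus the bound $O(\eps\log N)$ for discrete problems has the correct order even for the quadratic cost in the plane.
\end{remark}

\begin{remark}\label{rk:average}
For $d\ge2$, the $\limsup$ in Theorem~\ref{th:rate}\,(b) is never a limit. Indeed, $F_\eps$ is concave as a function of $1/\eps$, with supergradient $\Delta_\eps$. Together with Lemma~\ref{le:resample} for the cube signal, this gives
$$
  \int_\eps^1\frac{\Delta_s}s\,\frac{ds}s=F_\eps-F_1\le\frac d2\log\frac1\eps+C .
$$
For fixed marginals, the logarithmic average of $\Delta_\eps/\eps$ is therefore asymptotically at most the Gaussian value $d/2$. The worst-case rate occurs on a sparse set of scales.
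\end{remark}

We have not determined the order of the remainder in Theorem~\ref{th:rate}\,(a) for $d\ge2$. Nor do we know the best constant in Theorem~\ref{th:linear}\,(a); the Gaussian example shows that it lies between $1/2$ and $1+\log2$.

\end{document}
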